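# Doubly minimized Petz and sandwiched Rényi mutual information: Exact limits of convexity and duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly minimized Petz and sandwiched Rényi mutual information measure the divergence of a bipartite quantum state from the set of product states. Burri proved that the Petz minimization is jointly convex for $\alpha\in[1/2,1)$, and that the sandwiched quantity obeys a minimax duality relation for $\alpha\in[2/3,1)$. We determine how far below these orders the two results extend for a positive definite state $\rho$, in terms of the least $\kappa$ such that $M\otimes N\le\rho\le\kappa\,M\otimes N$ for some positive $M,N$. For $\alpha\in(0,1/2)$, joint convexity holds if $\kappa\le(1-2\alpha)^{-1/\alpha}$. For $\alpha\in(1/2,2/3)$, duality holds if $\kappa\le(\alpha/(2-3\alpha))^{1/\alpha}$. Both constants are dimension-independent and optimal at every order. The proofs rest on a sharp log-concave extension of Lieb's concavity theorem to exponents whose sum exceeds one. Under smaller bounds on $\kappa$, which we do not claim to be optimal, we also obtain additivity. For arbitrary states and $\alpha\in[1/2,2/3]$, we show that the largest duality gap is exactly $\frac{2-3\alpha}{1-\alpha}\log\min(d_A,d_B)$.

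## I. Introduction

### A. Motivation and background

The mutual information is the smallest relative entropy between a bipartite state and an uncorrelated one. Using a Rényi divergence instead gives the doubly minimized Rényi mutual information. Product states do not form a convex set, and the behavior of this minimization depends on the order $\alpha$.

*Classical setting.* The classical quantity was introduced in [3, 4]. Its defining problem is jointly convex in the two marginals for $\alpha\ge\frac12$, whereas for smaller orders it can have several minimizers [4].

*Quantum setting.* The Petz divergence $D_\alpha$ and the sandwiched divergence $\widetilde D_\alpha$ give the doubly minimized Petz and sandwiched Rényi mutual information (PRMI and SRMI),
$$
I_\alpha^{\downarrow\downarrow}(A:B)_\rho=\min_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\qquad
\widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho=\min_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).
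\tag{1.1}
$$
They determine error exponents of correlation detection [2]. The regularized SRMI of order $\alpha\in(\frac12,1)$ determines a strong converse exponent of quantum information decoupling [5].

Burri [1] proved that the Petz problem is jointly convex for $\alpha\in[\frac12,1)$. For the SRMI, she proved a duality relation for $\alpha\ge\frac23$. From these results she derived additivity of the PRMI on $[\frac12,2]$ and of the SRMI on $[\frac23,\infty]$, the latter extending [6].

For $\alpha<1$, both objectives depend on $(\sigma,\tau)$ through $\sigma^\gamma\otimes\tau^\gamma$, with $\gamma=1-\alpha$ in the Petz case and $\gamma=(1-\alpha)/\alpha$ in the sandwiched case. The two thresholds correspond to $\gamma=\frac12$, where the concavity theorem of Lieb and Ando [7, 8] ends. This paper asks what remains true beyond that point.

### B. Overview of results

We measure correlation by the *product condition number* $\kappa(\rho)$, defined in Section II C. It equals one exactly for product states and never exceeds the ordinary condition number.

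*Concavity beyond the Lieb range.* For $a,b\in(0,1)$ with $a+b>1$, Theorem 1 gives the optimal bound on $\kappa(K)$ under which $\log\operatorname{tr}[K\,\sigma^a\otimes\tau^b]$ is jointly concave. Its proof combines a series of squares for the second derivative of an operator power (Lemma 1) with a covariance inequality (Lemma 2).

*Limits of convexity and duality.* Theorems 2 and 3 give the following conditions for positive definite states.

| Property | Orders | Holds if |
|---|---|---|
| PRMI: joint convexity, unique minimizer | $0<\alpha<\frac12$ | $\kappa(\rho)\le(1-2\alpha)^{-1/\alpha}$ |
| SRMI: duality relation | $\frac12<\alpha<\frac23$ | $\kappa(\rho)\le\big(\frac{\alpha}{2-3\alpha}\big)^{1/\alpha}$ |

For every larger value of $\kappa$, a state of two classical bits violates the property. Thus neither threshold of [1] can be lowered for all states. On the other hand, both bounds diverge at the thresholds, so each fixed positive definite state has both properties on a strictly larger range of orders.

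*The duality gap.* Theorem 4 gives the largest possible failure of duality in fixed dimensions. It also identifies the dual expression. At $\alpha=\frac12$ it is an entanglement measure, and for classical states its slope at $\alpha=\frac12$ is governed by Wyner's common information.

*Related work.* For entrywise positive matrices, Gautier, Hein and Tudisco [9] proved uniqueness of maximizers of mixed norms from the Birkhoff–Hopf contraction theorem [10, 11]. This is the closest precursor of Theorem 1 that we know, and it yields the same constant in the commutative case. That argument uses order preservation of powers larger than one, which fails for operators. Our two-bit example is the standard one showing optimality in Bonami's inequality [12].

Lemma 2 adapts the change-of-measure argument of Holley and Stroock [13], and uses non-self-adjoint operators as in Beigi's maximal correlation [14]. The additivity statements use a convexity argument of Ricard and Xu [15]. Additivity of the SRMI for all states and all $\alpha\ge\frac12$ was conjectured in [5]; we do not decide that question. For the variant of decoupling with a fixed reference marginal, a single-letter formula in terms of a different quantity is available [16].

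*Outline.* Section II contains preliminaries, and Section III states the results. The proofs are in Appendices A–E.

## II. Preliminaries

### A. Notation

All Hilbert spaces are finite-dimensional, $d_A=\dim A$, and $\log$ is the natural logarithm. We write $\mathcal S(A)$ for the states on $A$, $\mathcal S_{>0}(A)$ for the positive definite states, and $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$. Identity factors are often omitted.

**Remark 1 (Standard facts).** We use the following.

(a) For $\alpha\in(0,1)$, the map $X\mapsto X^\alpha$ is operator monotone on positive semidefinite operators, and $X\mapsto\operatorname{tr}X^\alpha$ is strictly concave.

(b) *Hölder duality* [17]. For $G\ge0$, $a\in(0,1)$ and $\gamma>0$,
$$
\max_{\sigma\in\mathcal S}\operatorname{tr}[G\sigma^a]=\|G\|_{1/(1-a)},\qquad
\inf_{\mu\in\mathcal S_{>0}}\operatorname{tr}[G\mu^{-\gamma}]=\|G\|_{1/(1+\gamma)}.
$$
If $G\ne0$, the only maximizer is proportional to $G^{1/(1-a)}$.

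(c) *Lieb–Ando concavity* [7, 8]. For $\gamma\in(0,1]$, the map $(\sigma,\tau)\mapsto\sigma^{1-\gamma}\otimes\tau^\gamma$ is jointly operator concave. Here $\sigma^0=1$.

(d) *Uniform convexity* [18]. For $p\in(1,2]$,
$$
\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\ge\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

### B. Divergences and the dual expression

For $\alpha\in(0,1)$, the divergences in (1.1) are
$$
D_\alpha(\rho\|\sigma)=\frac{\log\operatorname{tr}[\rho^\alpha\sigma^{1-\alpha}]}{\alpha-1},\qquad
\widetilde D_\alpha(\rho\|\sigma)=\frac{\log\widetilde Q_\alpha(\rho\|\sigma)}{\alpha-1},
$$
where $\widetilde Q_\alpha(\rho\|\sigma)=\operatorname{tr}[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha]$ for any $\alpha>0$. Negative powers are taken on the support.

Let $|\rho\rangle_{ABC}$ purify $\rho_{AB}$. For $\alpha\in[\frac12,1)$ and $\gamma=(1-\alpha)/\alpha$, we define the *dual expression*
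$$
J_\alpha(A:B)_\rho=-\frac1\gamma\log\inf_{\mu\in\mathcal S_{>0}(C)}\ \max_{\sigma\in\mathcal S(A),\,\tau\in\mathcal S(B)}\langle\rho|\sigma^\gamma\otimes\tau^\gamma\otimes\mu^{-\gamma}|\rho\rangle .
\tag{2.1}
$$
Suppose $\alpha>\frac12$, and let $\beta=\alpha/(2\alpha-1)=1/(1-\gamma)$. Maximize over $\tau$ by Remark 1(b), and use that complementary marginals of a vector have the same nonzero spectrum. This gives
$$
J_\alpha(A:B)_\rho=-\frac1{\beta-1}\log\inf_{\mu\in\mathcal S_{>0}(C)}\sup_{\sigma\in\mathcal S(A)}\widetilde Q_\beta(\rho_{AC}\|\sigma^{-1}\otimes\mu).
$$
The duality relation of [1, Theorem 3(e)] therefore reads $\widetilde I_\alpha^{\downarrow\downarrow}=J_\alpha$ for $\alpha\in[\frac23,1)$.

### C. Product condition number

For a positive definite operator $K$ on $AB$, let
$$
\kappa(K)=\min\{k\ge1:\ M_A\otimes N_B\le K\le k\,M_A\otimes N_B\text{ for some }M_A,N_B>0\}.
$$
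The minimum exists by compactness. It is invariant under multiplication of $K$ by a positive scalar and under $K\mapsto(U\otimes V)K(U\otimes V)^\dagger$ with $U,V$ invertible. By Remark 1(a),
$$
\kappa(K^\alpha)\le\kappa(K)^\alpha\qquad\text{for }\alpha\in(0,1).
\tag{2.2}
$$

Our extremal examples are the two-bit states
$$
\rho^{(k)}=\frac{1}{2k+2}\operatorname{diag}(k,1,1,k),\qquad k\ge1.
$$
They satisfy $\kappa(\rho^{(k)})=k$. The upper bound is clear. For the lower bound, the cross ratio of the four diagonal entries is $k^2$ for $\rho^{(k)}$ and $1$ for a product operator, so $k^2\le\kappa^2$.

Moreover, $(\rho^{(k)})^\alpha\propto\rho^{(k^\alpha)}$. The state $\rho^{(k)}$ is invariant under the Pauli unitaries $\mathsf Z\otimes1$, $1\otimes\mathsf Z$ and $\mathsf X\otimes\mathsf X$. A positive product operator with these symmetries is a multiple of the identity.

## III. Main results

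### A. Concavity beyond the Lieb range

For scalars, $S=x^a$ satisfies $-\ddot S=\frac{1-a}{a}\dot S^2/S$. The following lemma replaces this identity for operators. The imaginary part of each term is the real part of the next, which allows the series to be telescoped.

**Lemma 1 (Second derivative of an operator power).** *Let $a\in(0,1)$, let $\sigma>0$, and let $\delta$ be self-adjoint. Let $S,\dot S,\ddot S$ be the value and the first two derivatives of $(\sigma+\varepsilon\delta)^a$ at $\varepsilon=0$. There are self-adjoint operators $X_0,X_1,\dots$ with $X_0=S^{-1/2}\dot SS^{-1/2}$ and*
$$
-S^{-1/2}\ddot SS^{-1/2}=\sum_{n=0}^\infty c_n(a)\,(X_n+iX_{n+1})(X_n+iX_{n+1})^\dagger,\qquad
c_n(a)=\prod_{j=0}^n\frac{j+1-a}{j+a}.
\tag{3.1}
$$

*Proof.* See Appendix A. ∎

**Theorem 1 (Joint log-concavity).** *Let $a,b\in(0,1)$ with $a+b>1$, and let*
$$
t=\sqrt{\frac{(1-a)(1-b)}{ab}}\in(0,1).
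$$
*For $K>0$ on $AB$, define $F_K(\sigma,\tau)=\operatorname{tr}[K\,\sigma^a\otimes\tau^b]$ on $\mathcal S(A)\times\mathcal S(B)$.*

(a) *Concavity: If $\kappa(K)\le\frac{1+t}{1-t}$, then $\log F_K$ is jointly concave and has exactly one maximizer.*

(b) *Optimality: If $k>\frac{1+t}{1-t}$ and $K=\rho^{(k)}$, then the pair of maximally mixed states is a strict local minimum of $F_K$ along some line. In particular, it is not a maximizer, and $\log F_K$ is not concave.*

*Proof.* See Appendix B. ∎

For $a=b=\gamma$, the threshold $\frac{1+t}{1-t}$ equals $1/(2\gamma-1)$.

**Remark 2 (Hypercontractivity).** Let $\rho_{AB}>0$ be a state with $\kappa(\rho)\le\frac{1+t}{1-t}$, and set $K=(\rho_A^a\otimes\rho_B^b)^{-1/2}\rho_{AB}(\rho_A^a\otimes\rho_B^b)^{-1/2}$. By Remark 1(b), the pair $(\rho_A,\rho_B)$ maximizes $F_K$ in each variable separately, with value one. It is thus a critical point, and by Theorem 1(a) a global maximizer. Equivalently,
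$$
\operatorname{tr}[\rho_{AB}\,X\otimes Y]\le\|\rho_A^{a/2}X\rho_A^{a/2}\|_{1/a}\,\|\rho_B^{b/2}Y\rho_B^{b/2}\|_{1/b}\qquad\text{for all }X,Y\ge0 .
$$
For $\rho^{(k)}$ this is Bonami's two-point inequality. The same constant therefore works in all dimensions and for arbitrary marginals.

### B. Limits of convexity for the doubly minimized PRMI

**Theorem 2 (Doubly minimized PRMI).** *Let $\alpha\in(0,\frac12)$, $\kappa_\alpha=(1-2\alpha)^{-1/\alpha}$ and $\rho\in\mathcal S_{>0}(AB)$.*

(a) *Joint convexity and uniqueness: If $\kappa(\rho)\le\kappa_\alpha$, then $(\sigma,\tau)\mapsto D_\alpha(\rho\|\sigma\otimes\tau)$ is jointly convex and has exactly one minimizer.*

(b) *Optimality: For every $k>\kappa_\alpha$, both conclusions of (a) fail for $\rho^{(k)}$.*

(c) *All orders: If $\kappa(\rho)\le e^2$, then the conclusions of (a) hold for all $\alpha\in(0,\frac12)$. The constant $e^2$ is optimal.*

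(d) *Additivity: If $\kappa(\rho)^{2\alpha}\le\frac1{1-\alpha}$, then for every $\rho'\in\mathcal S(DE)$,*
$$
I_\alpha^{\downarrow\downarrow}(AD:BE)_{\rho\otimes\rho'}=I_\alpha^{\downarrow\downarrow}(A:B)_\rho+I_\alpha^{\downarrow\downarrow}(D:E)_{\rho'} .
$$

*Proof.* See Appendix C. ∎

### C. Limits of duality for the doubly minimized SRMI

**Theorem 3 (Doubly minimized SRMI).** *Let $\alpha\in(\frac12,\frac23)$, $\widetilde\kappa_\alpha=\big(\frac{\alpha}{2-3\alpha}\big)^{1/\alpha}$ and $\rho\in\mathcal S_{>0}(AB)$.*

(a) *Duality: If $\kappa(\rho)\le\widetilde\kappa_\alpha$, then $\widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho=J_\alpha(A:B)_\rho$, and the sandwiched problem in (1.1) has exactly one minimizer.*

(b) *Optimality: For every $k>\widetilde\kappa_\alpha$, the state $\rho^{(k)}$ satisfies $J_\alpha<\widetilde I_\alpha^{\downarrow\downarrow}$.*

(c) *Additivity: If $\rho_j\in\mathcal S_{>0}(A_jB_j)$ and $\kappa(\rho_j)^{2\alpha}\le\frac\alpha{1-\alpha}$ for $j=1,\dots,n$, then*
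$$
\widetilde I_\alpha^{\downarrow\downarrow}(A_1\cdots A_n:B_1\cdots B_n)_{\rho_1\otimes\cdots\otimes\rho_n}=\sum_{j=1}^n\widetilde I_\alpha^{\downarrow\downarrow}(A_j:B_j)_{\rho_j}.
$$

*Proof.* See Appendix D. ∎

**Remark 3 (Scope).** The constants $\kappa_\alpha$ and $\widetilde\kappa_\alpha$ are optimal among conditions that involve only $\kappa$. An individual state may have the respective property beyond them. The constants in the two additivity statements are not claimed to be optimal. By Theorem 3(c), at each order $\alpha\in(\frac12,\frac23)$ the regularized SRMI of [5] equals the single-letter SRMI on a neighborhood of every positive definite product state.

The last theorem describes what happens without any assumption on $\kappa$.

**Theorem 4 (Duality gap).** *Let $\alpha\in[\frac12,\frac23]$, $\rho\in\mathcal S(AB)$ and $d=\min(d_A,d_B)$.*

(a) *Largest gap:*
$$
0\le\widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho-J_\alpha(A:B)_\rho\le\frac{2-3\alpha}{1-\alpha}\log d .
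$$
*The upper bound is attained by $\rho=\frac1d\sum_{x=1}^d|xx\rangle\langle xx|$.*

(b) *Order $\frac12$: We have $J_{1/2}(A:B)_\rho=-\log\max_\omega\|\sqrt\rho\sqrt\omega\|_1^2$, where $\omega$ ranges over separable states.*

(c) *Classical states: If $\rho=\sum_{x,y}P(x,y)|xy\rangle\langle xy|$, then*
$$
J_\alpha(A:B)_\rho=\min_{Q_{XYW}}\Big\{\frac\alpha{1-\alpha}D(Q_{XY}\|P)+I(X:Y|W)_Q+\frac{2\alpha-1}{1-\alpha}I(XY:W)_Q\Big\},
\tag{3.2}
$$
*where $W$ takes at most $d_Ad_B+1$ values. Consequently, as $\alpha\downarrow\frac12$, the quantity $\frac{1-\alpha}{2\alpha-1}J_\alpha$ converges to Wyner's common information [19],*
$$
C(X:Y)_P=\min\{I(XY:W)_Q:\ Q_{XY}=P,\ I(X:Y|W)_Q=0\}.
$$

*Proof.* See Appendix E. ∎

**Remark 4 (Interpretation).** The quantity in (b) is a logarithmic form of the geometric measure of entanglement [20]. Hence duality fails at $\alpha=\frac12$ for every separable state that is not a product state. The last two terms in (3.2) form the Lagrangian of the relaxed common information of [21].

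## Appendix A: Proof of Lemma 1

Let $\sigma$ have eigenvalues $x_j$, and take matrix entries in an eigenbasis of $\sigma$. Let $C=1/(\Gamma(a)\Gamma(1-a))$. Differentiating $x^a=C\int_0^\infty u^{a-1}x(x+u)^{-1}\,du$ gives
$$
\dot S_{jk}=C\,h_0(x_j,x_k)\,\delta_{jk},\qquad
-\ddot S_{jl}=2C\sum_k\delta_{jk}\delta_{kl}\int_0^\infty\frac{u^a\,du}{(x_j+u)(x_k+u)(x_l+u)} .
\tag{A1}
$$
Here $\delta_{jk}$ are the entries of $\delta$, and for $x,y>0$ we define
$$
h_n(x,y)=\int_0^\infty\frac{u^{n+a}\,du}{(x+u)^{n+1}(y+u)^{n+1}},\qquad
g_n(x,y)=\int_0^\infty\frac{y\,u^{n+a}\,du}{(x+u)^{n+1}(y+u)^{n+2}} .
$$

The function $h_n$ is symmetric and homogeneous of degree $a-n-1$, and $g_n=-\frac{y}{n+1}\partial_yh_n$. Euler's identity gives $g_n(x,y)+g_n(y,x)=\frac{n+1-a}{n+1}h_n(x,y)$. Subtracting the integrands gives $g_n(x,y)-g_n(y,x)=(y-x)h_{n+1}(x,y)$. Thus
$$
2g_n(x,y)=\frac{n+1-a}{n+1}h_n(x,y)+(y-x)h_{n+1}(x,y).
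\tag{A2}
$$

Let $r(w)=w^{1-a}(1-w)^a$. The Jacobi polynomials
$$
p_n(w)=\frac1{n!\,r(w)}\frac{d^n}{dw^n}\big[w^n(1-w)^nr(w)\big]
$$
form an orthogonal basis of $L^2([0,1],r\,dw)$ with squared norms [22, §4.3]
$$
N_n=\frac{\Gamma(n+2-a)\,\Gamma(n+1+a)}{2\,((n+1)!)^2}.
$$

Fix $y>0$ and put $\ell_x(w)=wx+(1-w)y$. The substitution $w=y/(y+u)$ gives
$$
\int_0^\infty\frac{u^a\,du}{(x+u)(y+u)(z+u)}=y^a\int_0^1\frac{r\,dw}{\ell_x\ell_z}.
$$
Integrating by parts $n$ times, with vanishing boundary terms, and making the same substitution gives
$$
\int_0^1\frac{p_n\,r}{\ell_x}\,dw=(x-y)^n\int_0^1\frac{w^n(1-w)^n\,r}{\ell_x^{n+1}}\,dw=(x-y)^n\,y^{-a}g_n(x,y).
$$
Parseval's identity therefore turns (A1) into
$$
-\ddot S=\sum_{n=0}^\infty\frac{2C}{N_n}E_nS^{-1}E_n^\dagger,\qquad (E_n)_{jk}=(x_j-x_k)^ng_n(x_j,x_k)\,\delta_{jk}.
\tag{A3}
$$

Let $m_n=n!\,\Gamma(1-a)/\Gamma(n+1-a)$, so that $m_0=1$ and $m_{n+1}/m_n=(n+1)/(n+1-a)$. Define
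$$
(H_n)_{jk}=C\,m_n\,i^n(x_j-x_k)^n\,h_n(x_j,x_k)\,\delta_{jk}.
$$
Each $H_n$ is self-adjoint, and $H_0=\dot S$. By (A2), $H_n+iH_{n+1}=2C\,m_{n+1}\,i^nE_n$. Finally,
$$
\frac1{2C\,N_n\,m_{n+1}^2}=\frac{\Gamma(n+2-a)\,\Gamma(a)}{\Gamma(1-a)\,\Gamma(n+1+a)}=c_n(a).
$$
With $X_n=S^{-1/2}H_nS^{-1/2}$, (A3) becomes (3.1). ∎

## Appendix B: Proof of Theorem 1

### 1. Lemma for Theorem 1

For a state $\varphi$ on $AB$, write $\varphi(U)=\operatorname{tr}[\varphi U]$ and $|U|_\varphi^2=\varphi(UU^\dagger)$. For self-adjoint $X$ on $A$ and $Y$ on $B$, write $\operatorname{Cov}(X,Y)=\varphi(XY)-\varphi(X)\varphi(Y)$.

**Lemma 2 (Covariance inequality).** *Let $t\in(0,1)$ and $\varphi\in\mathcal S_{>0}(AB)$ with $\kappa(\varphi)\le\frac{1+t}{1-t}$. Let $Z=X+iX'$ act on $A$ and $W=Y+iY'$ act on $B$, where $X,X',Y,Y'$ are self-adjoint. Then*
$$
\big|\operatorname{Cov}(X,Y)+t\operatorname{Cov}(X',Y')\big|\le t\,|Z|_\varphi|W|_\varphi .
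$$

*Proof.* Subtracting the means leaves the left-hand side unchanged and does not increase the right-hand side. So assume $\varphi(Z)=\varphi(W)=0$. Since $Z$ and $W$ may be multiplied by real numbers, it suffices to prove
$$
2\varphi(XY)+2t\,\varphi(X'Y')\le t\big(|Z|_\varphi^2+|W|_\varphi^2\big).
$$
The left-hand side equals $(1+t)\operatorname{Re}\varphi(ZW^\dagger)+(1-t)\operatorname{Re}\varphi(ZW)$. By polarization, the claim is equivalent to
$$
|Z+W|_\varphi^2+4\operatorname{Re}\varphi(ZW)\le\frac{1+3t}{1-t}\,|Z-W|_\varphi^2 .
\tag{B1}
$$

By assumption, there are a product state $\nu>0$ and $m>0$ with $m(1-t)\nu\le\varphi\le m(1+t)\nu$. Taking traces gives $m(1+t)\ge1$. Let
$$
z=\nu(Z),\quad w=\nu(W),\quad Z^\circ=Z-z,\quad W^\circ=W-w,\quad v=|Z^\circ|_\nu^2+|W^\circ|_\nu^2 .
$$
Since $\nu$ is a product state, $Z^\circ$, $W^\circ$ and $1$ are mutually orthogonal with respect to $\nu$. Hence
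$$
|Z-W|_\varphi^2\ge m(1-t)\big(v+|z-w|^2\big),
\tag{B2}
$$
$$
|Z+W|_\varphi^2=|Z^\circ+W^\circ|_\varphi^2-|z+w|^2\le m(1+t)v-|z+w|^2 .
\tag{B3}
$$

Write $\varphi=m\nu+mt\,\nu^{1/2}H\nu^{1/2}$ with $\|H\|_\infty\le1$. We have $\nu(Z^\circ W^\circ)=0$ and $\|\nu^{1/2}U\nu^{1/2}\|_1\le|U|_\nu$ for every $U$. Therefore
$$
|\varphi(Z^\circ W^\circ)|\le mt\,|Z^\circ W^\circ|_\nu=mt\,|Z^\circ|_\nu|W^\circ|_\nu\le mtv/2 .
$$
Moreover, $\varphi(ZW)=\varphi(Z^\circ W^\circ)-zw$ and $-4zw=(z-w)^2-(z+w)^2$. It follows that
$$
4\operatorname{Re}\varphi(ZW)\le2mtv+|z-w|^2+|z+w|^2 .
\tag{B4}
$$
By (B3) and (B4), the left-hand side of (B1) is at most $m(1+3t)v+|z-w|^2$. As $m(1+3t)\ge1$, (B2) now gives (B1). ∎

### 2. Proof of Theorem 1

*Proof of (a).* The function $F_K$ is positive and continuous. It therefore suffices to show that $f(\varepsilon)=\log F_K(\sigma+\varepsilon\delta,\tau+\varepsilon\eta)$ satisfies $f''(0)\le0$ whenever $\sigma,\tau>0$. Let
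$$
\varphi=\frac{(\sigma^a\otimes\tau^b)^{1/2}K(\sigma^a\otimes\tau^b)^{1/2}}{F_K(\sigma,\tau)} .
$$
This is a state with $\kappa(\varphi)=\kappa(K)$.

Apply Lemma 1 to $(a,\sigma,\delta)$ and to $(b,\tau,\eta)$, obtaining sequences $X_n$ and $Y_n$. Put $Z_n=X_n+iX_{n+1}$, $W_n=Y_n+iY_{n+1}$ and $C_n=\operatorname{Cov}(X_n,Y_n)$. The product rule gives
$$
f''(0)=2C_0-\varphi(X_0)^2-\varphi(Y_0)^2-\sum_{n=0}^\infty\Big(c_n(a)|Z_n|_\varphi^2+c_n(b)|W_n|_\varphi^2\Big).
\tag{B5}
$$

Since $1-a<b$ and $1-b<a$, we have $\frac{j+1-a}{j+b}\ge\frac{1-a}{b}$ and $\frac{j+1-b}{j+a}\ge\frac{1-b}{a}$ for all $j\ge0$. Thus
$$
t^{n+1}\le\sqrt{c_n(a)c_n(b)} .
\tag{B6}
$$
The terms of the series (3.1) tend to zero, so $c_n(a)\|X_n\|_\infty^2\to0$ and $c_n(b)\|Y_n\|_\infty^2\to0$. By (B6), $t^nC_n\to0$. We can therefore telescope, and then apply Lemma 2 and (B6):
$$
2C_0=2\sum_{n=0}^\infty(-t)^n(C_n+tC_{n+1})
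\le\sum_{n=0}^\infty2t^{n+1}|Z_n|_\varphi|W_n|_\varphi
\le\sum_{n=0}^\infty\Big(c_n(a)|Z_n|_\varphi^2+c_n(b)|W_n|_\varphi^2\Big).
$$
By (B5), $f''(0)\le0$.

It remains to prove uniqueness. Since $K>0$, Remark 1(b) shows that both components of any maximizer are positive definite. Suppose there were two maximizers. By concavity, $F_K$ is constant on the segment between them. Along the line through them, $F_K$ is real analytic as long as both components are positive definite. Hence it stays constant up to a boundary point, where one component is singular. That point would be a maximizer, a contradiction. ∎

*Proof of (b).* We have $K\propto1+t'\,\mathsf Z\otimes\mathsf Z$ with $t'=\frac{k-1}{k+1}>t$. Let
$$
\sigma_\varepsilon=\frac12\Big(1+\frac{\varepsilon\,\mathsf Z}{\sqrt{a(1-a)}}\Big),\qquad
\tau_\varepsilon=\frac12\Big(1+\frac{\varepsilon\,\mathsf Z}{\sqrt{b(1-b)}}\Big).
$$
Taylor expansion gives $F_K(\sigma_\varepsilon,\tau_\varepsilon)/F_K(\sigma_0,\tau_0)=1+(t'/t-1)\varepsilon^2+O(\varepsilon^3)$. ∎

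## Appendix C: Proof of Theorem 2

### 1. Lemma for Theorem 2(d)

For $\gamma\in(\frac12,1)$ and a bipartite operator $L\ge0$, let $h_\gamma(L)=\max_{\sigma,\tau}\operatorname{tr}[L\,\sigma^\gamma\otimes\tau^\gamma]$. With $p=1/\gamma$, homogeneity gives $\operatorname{tr}[L\,X\otimes Y]\le h_\gamma(L)\|X\|_p\|Y\|_p$ for all $X,Y\ge0$.

**Lemma 3 (Multiplicativity).** *Let $K>0$ on $AB$ satisfy $\kappa(K)^2\le p$. Then, for every $L\ge0$ on $DE$, we have $h_\gamma(K\otimes L)=h_\gamma(K)h_\gamma(L)$ with respect to the bipartition $AD:BE$.*

*Proof.* Product states give "$\ge$". For the converse, normalize $h_\gamma(K)=1$ and let $(\sigma,\tau)$ be a maximizer for $K$. By Remark 1(b),
$$
R:=\operatorname{tr}_B[K\tau^\gamma]=\sigma^{1-\gamma},\qquad T:=\operatorname{tr}_A[K\sigma^\gamma]=\tau^{1-\gamma}.
$$

Let $M\otimes N\le K\le\lambda M\otimes N$ with $\lambda=\kappa(K)$. Put $m=\operatorname{tr}[M\sigma^\gamma]$ and $n=\operatorname{tr}[N\tau^\gamma]$. Then
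$$
nM\le R\le\lambda nM,\qquad mN\le T\le\lambda mN,\qquad\lambda^{-1}\le mn\le1 .
$$
Hence $\lambda^{-2}R\otimes T\le K\le\lambda^2R\otimes T$. The operator $\Delta=K-R\otimes T$ thus satisfies
$$
\pm\Delta\le(p-1)R\otimes T,\qquad\operatorname{tr}_B[\Delta\tau^\gamma]=0,\qquad\operatorname{tr}_A[\Delta\sigma^\gamma]=0 .
\tag{C1}
$$
Since $\|R\|_{1/(1-\gamma)}=1$, Hölder's inequality gives, for every operator $U$ on $AD$,
$$
\|\operatorname{tr}_A[RU]\|_p\le\|U\|_p .
\tag{C2}
$$
The same holds for $T$ on $BE$.

For $X\ge0$ on $AD$, set $X_D=\operatorname{tr}_A[RX]\ge0$ and $X^\circ=X-\s igma^\gamma\otimes X_D$, so that $\operatorname{tr}_A[RX^\circ]=0$. By Remark 1(d), the function
$$
g(u)=\|\sigma^\gamma\otimes X_D+uX^\circ\|_p^2-(p-1)u^2\|X^\circ\|_p^2
$$
is convex. By (C2), $g(u)\ge g(0)-O(u^2)$. Letting $u\downarrow0$ in $g(1)-g(0)\ge(g(u)-g(0))/u$ gives $g(1)\ge g(0)$, that is,
$$
\|X_D\|_p^2+(p-1)\|X^\circ\|_p^2\le\|X\|_p^2 .
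\tag{C3}
$$

Define $Y_E$ and $Y^\circ$ in the same way for $Y\ge0$ on $BE$. By (C1) and (C2),
$$
\begin{aligned}
\operatorname{tr}[(K\otimes L)(X\otimes Y)]
&=\operatorname{tr}[L\,X_D\otimes Y_E]+\operatorname{tr}[(\Delta\otimes L)(X^\circ\otimes Y^\circ)]\\
&\le\operatorname{tr}[L\,X_D\otimes Y_E]+(p-1)\operatorname{tr}[(R\otimes T\otimes L)(|X^\circ|\otimes|Y^\circ|)]\\
&\le h_\gamma(L)\big(\|X_D\|_p\|Y_E\|_p+(p-1)\|X^\circ\|_p\|Y^\circ\|_p\big).
\end{aligned}
$$
By the Cauchy–Schwarz inequality and (C3), this is at most $h_\gamma(L)\|X\|_p\|Y\|_p$. ∎

### 2. Proof of Theorem 2

Take $K=\rho^\alpha$ and $a=b=\gamma=1-\alpha$. Then $D_\alpha(\rho\|\sigma\otimes\tau)=-\frac1{1-\alpha}\log F_K(\sigma,\tau)$, and the threshold of Theorem 1 is $\frac1{1-2\alpha}=\kappa_\alpha^\alpha$.

*Proof of (a).* Combine (2.2) with Theorem 1(a). ∎

*Proof of (b).* Here $K\propto\rho^{(k^\alpha)}$. By Theorem 1(b), convexity fails and the maximally mixed pair is not a minimizer. A unique minimizer would share the Pauli symmetries of $\rho^{(k)}$ and would therefore be maximally mixed. ∎

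*Proof of (c).* We have $\kappa_\alpha>e^2$ for all $\alpha\in(0,\frac12)$, and $\kappa_\alpha\to e^2$ as $\alpha\downarrow0$. Apply (a) and (b). ∎

*Proof of (d).* By (2.2), $\kappa(K)^2\le1/\gamma$. Apply Lemma 3 with $L=\rho'^{\,\alpha}$. ∎

## Appendix D: Proof of Theorem 3

### 1. Lemma for Theorems 3 and 4

From now on, $\gamma=(1-\alpha)/\alpha$. Let
$$
\mathcal P=\{\sigma^\gamma\otimes\tau^\gamma:\ \sigma\in\mathcal S(A),\ \tau\in\mathcal S(B)\},\qquad
G(\omega)=\operatorname{tr}[(\rho^{1/2}\omega\rho^{1/2})^\alpha],
$$
and let $\mathcal C$ be the convex hull of $\mathcal P$. Both sets are compact. The function $G$ is monotone and concave, and it is strictly concave if $\rho>0$.

**Lemma 4 (The dual expression as a convex relaxation).** *Let $\alpha\in[\frac12,1)$.*

(a) *For every state $\rho$,*
$$
\widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho=\frac{\log\max_{\mathcal P}G}{\alpha-1},\qquad
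J_\alpha(A:B)_\rho=\frac{\log\max_{\mathcal C}G}{\alpha-1}.
$$

(b) *Let $\rho>0$, let $\omega\in\mathcal P$ be positive definite, and set $K_\omega=\omega^{-1/2}(\omega^{1/2}\rho\,\omega^{1/2})^\alpha\omega^{-1/2}$. Then $\kappa(K_\omega)\le\kappa(\rho)^\alpha$, and the gradient of $G$ at $\omega$ is $\alpha K_\omega$. Moreover, $\omega$ maximizes $G$ over $\mathcal C$ if and only if it maximizes $\omega'\mapsto\operatorname{tr}[K_\omega\omega']$ over $\mathcal P$.*

(c) *If $\rho>0$, then every maximizer of $G$ over $\mathcal P$ is positive definite.*

*Proof of (a).* The first identity is the definition of the SRMI. The function $\langle\rho|\omega\otimes\mu^{-\gamma}|\rho\rangle$ is continuous, linear in $\omega$, and convex in $\mu>0$ because $\gamma\in(0,1]$. By linearity, we may replace $\mathcal P$ by $\mathcal C$ in (2.1). By Sion's minimax theorem [23], we may then exchange the infimum and the maximum. Remark 1(b) gives
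$$
\inf_\mu\langle\rho|\omega\otimes\mu^{-\gamma}|\rho\rangle=\big\|\operatorname{tr}_{AB}[\omega^{1/2}|\rho\rangle\langle\rho|\omega^{1/2}]\big\|_\alpha=G(\omega)^{1/\alpha}.
$$
Since $\alpha\gamma=1-\alpha$, the second identity follows. ∎

*Proof of (b).* The bound on $\kappa$ follows from (2.2) and local invariance. The gradient of $G$ is $\alpha\rho^{1/2}(\rho^{1/2}\omega\rho^{1/2})^{\alpha-1}\rho^{1/2}$. It equals $\alpha K_\omega$ because $V(V^\dagger V)^{\alpha-1}V^\dagger=(VV^\dagger)^\alpha$ for $V=\omega^{1/2}\rho^{1/2}$. The last assertion is the first-order optimality condition for a concave function on $\mathcal C$. ∎

*Proof of (c).* Let $\omega=\sigma^\gamma\otimes\tau^\gamma$, and suppose that $\sigma$ annihilates a unit vector $|v\rangle$. Replacing $\sigma$ by $(1-\varepsilon)\sigma+\varepsilon|v\rangle\langle v|$ gives
$$
\omega_\varepsilon=(1-\varepsilon)^\gamma\omega+\varepsilon^\gamma|v\rangle\langle v|\otimes\tau^\gamma .
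$$
Let $r=\operatorname{rank}\omega$. The $r$ largest eigenvalues of $\rho^{1/2}\omega_\varepsilon\rho^{1/2}$ are at least $(1-\varepsilon)^\gamma$ times those of $\rho^{1/2}\omega\rho^{1/2}$. Since $\rho>0$, the next eigenvalue is at least a positive constant times $\varepsilon^\gamma$ for small $\varepsilon$. Thus
$$
G(\omega_\varepsilon)\ge(1-\varepsilon)^{1-\alpha}G(\omega)+c\,\varepsilon^{1-\alpha}
$$
for some $c>0$, which exceeds $G(\omega)$ for small $\varepsilon$. The same argument applies to $\tau$. ∎

### 2. Proof of Theorem 3

Take $a=b=\gamma$. The threshold of Theorem 1 is then $\frac1{2\gamma-1}=\frac\alpha{2-3\alpha}=\widetilde\kappa_\alpha^{\,\alpha}$.

*Proof of (a).* Let $\omega=\sigma^\gamma\otimes\tau^\gamma$ maximize $G$ over $\mathcal P$. By Lemma 4(c), $(\sigma,\tau)$ is an interior point of $\mathcal S(A)\times\mathcal S(B)$. By Lemma 4(b) and the chain rule, it is a critical point of $F_K$ for the fixed operator $K=K_\omega$.

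Since $\kappa(K_\omega)\le\widetilde\kappa_\alpha^{\,\alpha}$, Theorem 1(a) shows that this critical point is a global maximizer of $F_K$. By Lemma 4(b), $\omega$ maximizes $G$ over $\mathcal C$, and Lemma 4(a) gives duality. By strict concavity, $\omega$ is unique. It determines $\sigma\otimes\tau=\omega^{1/\gamma}$. ∎

*Proof of (b).* By Lemma 4(a), $J_\alpha\le\widetilde I_\alpha^{\downarrow\downarrow}$. Suppose that equality holds for $\rho^{(k)}$. Then the unique maximizer $\omega$ of $G$ over $\mathcal C$ lies in $\mathcal P$. It shares the Pauli symmetries of $\rho^{(k)}$, so it comes from the maximally mixed pair, and $K_\omega\propto\rho^{(k^\alpha)}$. By Lemma 4(b), this pair maximizes $F_{K_\omega}$. This contradicts Theorem 1(b). ∎

*Proof of (c).* Let $\omega_j$ be optimal for $\rho_j$, and let $K_j$ be the associated operator from Lemma 4(b). Then $\kappa(K_j)^2\le1/\gamma\le1/(2\gamma-1)$. As in the proof of (a), $\operatorname{tr}[K_j\omega_j]=h_\gamma(K_j)$.

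For the state $\bigotimes_j\rho_j$ and $\omega=\bigotimes_j\omega_j$, we have $K_\omega=\bigotimes_jK_j$. Repeated use of Lemma 3 gives
$$
h_\gamma(K_\omega)=\prod_jh_\gamma(K_j)=\operatorname{tr}[K_\omega\omega].
$$
By Lemma 4(b), $\omega$ is optimal for the tensor product. The claim follows because $G$ is multiplicative on tensor products. ∎

## Appendix E: Proof of Theorem 4

*Proof of (a).* The lower bound follows from $\mathcal P\subseteq\mathcal C$. For the upper bound, assume without loss of generality that $d=d_A$. Write $\omega\in\mathcal C$ as a convex combination $\sum_w\pi_w\,\sigma_w^\gamma\otimes\tau_w^\gamma$, and let $\bar\sigma=\sum_w\pi_w\sigma_w$ and $\bar\tau=\sum_w\pi_w\tau_w$.

Since $\gamma\ge\frac12$, we have $\sigma_w^\gamma\le\sigma_w^{1-\gamma}$. Remark 1(c) then gives
$$
\omega\le\bar\sigma^{1-\gamma}\otimes\bar\tau^\gamma=c\,\sigma^\gamma\otimes\bar\tau^\gamma,
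$$
where $\sigma$ is a state and $c=(\operatorname{tr}\bar\sigma^{(1-\gamma)/\gamma})^\gamma\le d^{2\gamma-1}$. Hence $\max_{\mathcal C}G\le d^{2-3\alpha}\max_{\mathcal P}G$, which is the upper bound.

For $\rho=\frac1d\sum_x|xx\rangle\langle xx|$, we have $\widetilde I_\alpha^{\downarrow\downarrow}=\log d$ by [1, Theorems 2(v) and 3(s)]. On the other hand, $\rho\in\mathcal C$ and $G(\rho)=d^{1-2\alpha}$. Thus $J_\alpha\le\frac{2\alpha-1}{1-\alpha}\log d$, and the bound is attained. ∎

*Proof of (b).* For $\alpha=\frac12$, we have $\gamma=1$. Then $\mathcal C$ is the set of separable states and $G(\omega)=\|\sqrt\rho\sqrt\omega\|_1$. ∎

*Proof of (c).* Let $\mathcal D$ denote dephasing in the given bases. Since $G$ is concave and invariant under diagonal unitaries, $G(\omega)\le G(\mathcal D(\omega))$. Jensen's inequality gives $\mathcal D(\sigma^\gamma)\le\mathcal D(\sigma)^\gamma$. We may therefore restrict to diagonal operators
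$$
\omega(x,y)=\sum_w\pi_w\,\sigma_w(x)^\gamma\tau_w(y)^\gamma .
$$
By Carathéodory's theorem, at most $d_Ad_B+1$ terms are needed.

Apply the identity $\log\sum_zf(z)=\max_Q\{H(Q)+\mathbb E_Q\log f\}$ first to the sum over $(x,y)$ and then to the sum over $w$. This gives
$$
\log G(\omega)=\max_{Q_{XYW}}\Big\{H(XY)+\alpha H(W|XY)+\alpha\,\mathbb E\log\big[P(X,Y)\,\pi_W\,\sigma_W(X)^\gamma\tau_W(Y)^\gamma\big]\Big\}.
$$
For fixed $Q$, the optimal choices are $\pi=Q_W$, $\sigma_w=Q_{X|W=w}$ and $\tau_w=Q_{Y|W=w}$. The expression in braces then equals
$$
-\alpha D(Q_{XY}\|P)-(1-\alpha)I(X:Y|W)-(2\alpha-1)I(XY:W).
$$
Dividing by $\alpha-1$ proves (3.2).

An optimal distribution for Wyner's problem needs at most $d_Ad_B$ values of $W$ [19]. Inserting it into (3.2) gives $\frac{1-\alpha}{2\alpha-1}J_\alpha\le C(X:Y)_P$. Consequently, for minimizers of (3.2), both $D(Q_{XY}\|P)$ and $I(X:Y|W)_Q$ tend to zero as $\alpha\downarrow\frac12$. Every limit point of these minimizers is thus feasible for Wyner's problem. Compactness and continuity of $I(XY:W)$ give $\liminf_{\alpha\downarrow1/2}\frac{1-\alpha}{2\alpha-1}J_\alpha\ge C(X:Y)_P$. ∎
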